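# How robust is the Gaussian joint likelihood for survival and longitudinal data? Sharp bias rates with and without left truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint models are usually fitted with normal random effects, and this assumption is widely thought harmless when subjects are measured often. We determine how far that is true. There are $n$ subjects, each measured on a regular schedule $m$ times per unit time, and $n,m\to\infty$ at arbitrary relative rates. The random effects may have any light-tailed law and may depend on the entry time.

For every Lipschitz trajectory basis, the Gaussian likelihood that ignores selection at entry estimates the hazard coefficient to within $O_P(m^{-1/2})+o_P(n^{-1/2})$ of the Cox estimator based on the true trajectories. For polynomial and similar bases with $q\ge2$ random effects, the leading bias is $Bm^{-q/(2q-1)}$ with $B$ explicit. When $B\ne0$, standard inference is valid if and only if $m\gg n^{1-1/(2q)}$. For these bases $m\gg n^{1/2}$ suffices for a plain two-stage estimator, and also for the joint likelihood after a short artificial delay of entry.

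Under left truncation $B$ can be nonzero in an exactly normal population. The Gaussian modified likelihood estimator of Su and Wang is then inconsistent for every large fixed $m$. The likelihood that accounts for selection can fail more severely. Maximized over bounded cumulative hazards, it concentrates near any prescribed nonzero coefficient for a suitable nonnormal population, even as $m\to\infty$.

## 1. Introduction

The joint likelihood of Wulfsohn and Tsiatis (1997) is the standard way to relate a survival time to a marker that is measured intermittently and with error. It combines a Cox model with a linear mixed model and integrates out normal random effects. For correctly specified joint models of this type, Zeng and Cai (2005) proved consistency and efficiency. Normality, however, is chosen for convenience.

Song, Davidian and Tsiatis (2002) found in simulations that the estimated hazard coefficient is little affected when normality fails. Tsiatis and Davidian (2004) pointed to the need for a theoretical explanation. Hsieh, Tseng and Wang (2006) and Rizopoulos, Verbeke and Molenberghs (2008) gave the accepted one: with many measurements, each subject's random effects are nearly determined, so their assumed law ceases to matter. To our knowledge, the order of the remaining bias of the semiparametric estimator has not been determined. The closest quantitative theory concerns panel data, where a wrong random effects law causes a bias of order one over the number of measurements [Arellano and Bonhomme (2009)].

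Left truncation makes the question unavoidable, because survival to entry destroys normality even if it holds in the population. Su and Wang (2012) proposed a modified likelihood for left-truncated and right-censored (LTRC) data that omits this selection. They reported it to be consistent, efficient and robust. Crowther et al. (2016) retain the selection term, and van den Berg and Drepper (2016) showed that omitting it biases shared frailty models.

We prove that the Gaussian likelihood without the selection term is robust, but at a slower rate than the panel analogy suggests. The cause is early failure. Consider a random intercept and slope, with $m$ visits per unit time. A subject who fails a time $u$ after entry has a least squares slope with variance of order $1/(mu^3)$. For $u\lesssim m^{-1/3}$ the slope is therefore supplied mainly by the normal model, and the imputed marker value at failure has a systematic error of order $u$. A fraction of order $m^{-1/3}$ of subjects fail this early, which produces a bias of order $m^{-2/3}$.

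For this model, under the conditions of Section 3, our results are as follows.

| Estimator | Bias | Standard inference |
|---|---|---|
| Gaussian likelihood, selection ignored | $Bm^{-2/3}$ to first order | if $B\neq0$, valid exactly when $m\gg n^{3/4}$ |
| The same, with entry delayed by $\delta\to0$ | $O\{1/(m\delta)\}$ | valid when $m\gg n^{1/2}$, for suitable $\delta$ |
| Two-stage least squares | $O(1/m)$ | valid when $m\gg n^{1/2}$ |
| Gaussian likelihood, selection modeled (Section 5) | need not tend to zero | can fail at every rate of growth of $m$ |

Without truncation, the first row describes the Wulfsohn–Tsiatis estimator. Under nonnormality its bias can thus be of larger order than that of simple imputation.

Section 2 sets out the model and the likelihoods. Section 3 states the asymptotic results, and Section 4 examines when the leading bias is present. Section 5 treats the likelihood that models selection, and Section 6 concludes. Proofs are in the Appendix.

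## 2. Joint modeling under LTRC with frequent visits

### 2.1. The joint models

The study covers $[0,\tau]$. An enrolled subject has an entry time $T$, a censoring time $T^c$ with $0\le T<T^c\le\tau$, and random effects $A\in\mathbb R^q$. For a known basis $g$, write $X_a(t)=g(t)^\top a$. The subject's trajectory is $X=X_A$.

The joint law of $(T,T^c,A)$ among enrolled subjects is unspecified and does not change with $n$ or $m$. This allows any selection before entry. Untruncated data correspond to $T\equiv0$.

The $j$th visit is scheduled at some time
$$s_j\in[T+(j-1)/m,\;T+j/m).$$
Given $(T,T^c,A)$ and the schedule, the survival time $Y>T$ has hazard
$$\lambda_0(t)\exp\{\beta_0X(t)\},\qquad t>T. \tag{2.1}$$
We observe $T$, $Z=\min(Y,T^c)$, $\Delta=1\{Y\le T^c\}$, and the $N$ visits with $s_j<Z$, which give
$$W_j=X(s_j)+\varepsilon_j. \tag{2.2}$$
The errors are i.i.d. with a fixed law and are independent of all other variables. The $n$ subjects are i.i.d.

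### 2.2. The Gaussian likelihoods

Let $\phi$ denote a normal density and let $\alpha=(\mu,\Sigma,\sigma^2)$. Let $\Lambda$ be a step function with jumps $\Lambda\{\cdot\}$ at the observed failure times. The modified likelihood of Su and Wang (2012) is
$$L^{\rm mod}=\prod_{i=1}^n\int\big[\Lambda\{Z_i\}e^{\beta X_a(Z_i)}\big]^{\Delta_i}\exp\Big\{-\int_{(T_i,Z_i]}e^{\beta X_a}d\Lambda\Big\}\prod_{j\le N_i}\phi\{W_{ij};X_a(s_{ij}),\sigma^2\}\,\phi(a;\mu,\Sigma)\,da. \tag{2.3}$$
We write $(\hat\beta,\hat\alpha,\hat\Lambda)$ for a maximizer.

The full likelihood $L^{\rm full}$, conditional on the entry times, replaces $\phi(a;\mu,\Sigma)$ by the density among survivors,
$$\pi_{T_i}(a)\propto\phi(a;\mu,\Sigma)\exp\Big\{-\int_{(0,T_i]}e^{\beta X_a}d\Lambda\Big\}. \tag{2.4}$$
When $T\equiv0$, both reduce to the likelihood of Wulfsohn and Tsiatis (1997).

Our benchmark is the infeasible Cox estimator $\tilde\beta$ computed from the true trajectories. Put $\Lambda_0(t)=\int_0^t\lambda_0$ and $s^{(k)}(t)=E[1\{T<t\le Z\}X(t)^ke^{\beta_0X(t)}]$. The information for $\tilde\beta$ is
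$$\mathcal I=\int_0^\tau\{s^{(2)}-(s^{(1)})^2/s^{(0)}\}\,d\Lambda_0 .$$

## 3. Asymptotic properties

Unless stated otherwise, limits are taken along any sequence with $n\to\infty$ and $m\to\infty$. We use the following conditions.

**(C1)** The parameters $\beta$, $(\mu,\Sigma)$ and $\sigma^2$ vary independently over compact sets, on which $\Sigma$ is positive definite and $\sigma^2>0$. The range of $\beta$ is an interval with $\beta_0$ in its interior.

**(C2)** $Ee^{c|A|}<\infty$ for all $c$. The errors are sub-Gaussian, with mean zero and variance $\sigma_0^2$.

**(C3)** $\lambda_0$ is continuous, $P(T=0,T^c=\tau)>0$ and $\mathcal I>0$.

**(C4)** $g$ is Lipschitz.

**(C5)** $q\ge2$, $g$ is $q$ times continuously differentiable, and the matrix $G(t)=\big(g(t),g'(t),\dots,g^{(q-1)}(t)/(q-1)!\big)$ is invertible for every $t\in[0,\tau]$.

**(C6)** The parameter set contains $\alpha^*=(EA,\operatorname{var}A,\sigma_0^2)$, where the moments are those of enrolled subjects.

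Condition (C4) includes continuous splines, and (C5) includes polynomials of degree $q-1$. Under (C1)–(C4), $\sqrt n(\tilde\beta-\beta_0)\to N(0,\mathcal I^{-1})$ [Andersen and Gill (1982)].

**Theorem 1 (Robustness for every Lipschitz basis).** *Under (C1)–(C4), a maximizer of (2.3) exists almost surely, $\sup_t|\hat\Lambda(t)-\Lambda_0(t)|\to0$ in probability, and*
$$\hat\beta-\tilde\beta=O_P(m^{-1/2})+o_P(n^{-1/2}).$$

To describe the bias exactly, note that $G(t)^\top A$ lists the first $q$ Taylor coefficients of $X$ at $t$. For fixed $t$, regress the last coefficient linearly on the others and a constant, under the law of $A$ among enrolled subjects. Let $\xi(t)$ be the residual and $\omega^2(t)$ its variance. For linear trajectories, $\xi(t)$ is the residual of the slope on the level $X(t)$. Define
$$\gamma=\frac q{2q-1},\qquad k_q=\binom{2q-2}{q-1},\qquad c_q=\frac{\pi\{(2q-1)k_q^2\}^{\gamma}}{(2q-1)k_q\sin(\pi\gamma)} .$$
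For example, $c_2\approx3.17$.

**Theorem 2 (Exact bias).** *Under (C1)–(C6), $\hat\alpha\to\alpha^*$ in probability and*
$$\hat\beta-\tilde\beta=B\,m^{-\gamma}+o_P(m^{-\gamma}+n^{-1/2}),$$
*where*
$$B=-\frac{c_q}{\mathcal I}\,E\Big[\lambda_0(T)\,e^{\beta_0X(T)}\,\xi(T)\Big\{\frac{\sigma_0^2}{\omega^2(T)}\Big\}^{\gamma}\Big]. \tag{3.1}$$

Since $\sqrt n\,m^{-\gamma}=(m/n^{1-1/(2q)})^{-\gamma}$, the following is immediate.

**Corollary 1 (Number of visits needed).** *Assume (C1)–(C6), $B\ne0$ and $m/n^{1-1/(2q)}\to c\in[0,\infty]$. If $c>0$, then*
$$\sqrt n(\hat\beta-\beta_0)\to N(Bc^{-\gamma},\mathcal I^{-1}),$$
*and the limit is centered only when $c=\infty$. If $c=0$, every interval centered at $\hat\beta$ with length $O_P(n^{-1/2})$ has coverage tending to zero.*

The bias comes from early failures, so it can be reduced by truncating the data on purpose. For $\delta>0$, discard the subjects with $Z\le T+\delta$. For the others, keep all measurements but replace $T$ by $T+\delta$ in the hazard integral of (2.3). Call the resulting estimator $\hat\beta_\delta$.

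We also consider a two-stage estimator $\hat\beta_{\rm LS}$. It uses the delay $\delta=N_0/m$, where $N_0$ is a sufficiently large constant depending on $g$. Each remaining subject's trajectory is fitted by ordinary least squares to all of that subject's measurements, and the fitted trajectories are inserted in the partial likelihood.

**Theorem 3 (Estimators with smaller bias).** *Assume (C1)–(C5).*

*(i) If $\delta\to0$, then $\hat\beta_\delta-\tilde\beta=O_P\{1/(m\delta^{q-1})\}+o_P(n^{-1/2})$.*

*(ii) $\hat\beta_{\rm LS}-\tilde\beta=O_P(1/m)+o_P(n^{-1/2})$.*

*If $m/\sqrt n\to\infty$ and $\delta=(\sqrt n/m)^{1/q}$ in (i), both estimators therefore have the same limit law as $\tilde\beta$.*

## 4. When the leading bias is present

Without truncation, $B$ measures one specific departure from normality.

**Proposition 1 (Untruncated data).** *Assume (C1)–(C6) and $T\equiv0$. If $E\{\xi(0)\mid X(0)\}=0$, then $B=0$. Otherwise, provided $\lambda_0(0)>0$, we have $B\ne0$ except at isolated values of $\beta_0$.*

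For linear trajectories, the leading bias thus vanishes for all $\beta_0$ exactly when the regression of the slope on the intercept is linear. This holds for independent and for elliptical random effects. Moreover, the expectation in (3.1) is $O(\beta_0^2)$ near zero when $T\equiv0$. Simulations with such laws, or with weak associations, will not reveal the leading term.

For an example with $B\neq0$, take $g(t)=(1,t,\dots,t^{q-1})^\top$ and $\lambda_0(0)>0$. Let $A_1$ be uniform on $[-1,1]$, let $A_q=A_1^2$, and let the other coordinates be independent uniform variables. Then $\xi(0)=A_1^2-1/3$, and
$$E\{\xi(0)e^{\beta_0A_1}\}=\operatorname{cov}\{A_1^2,\cosh(\beta_0A_1)\}>0\qquad(\beta_0\neq0).$$
Since $\gamma\downarrow1/2$ as $q\to\infty$, the exponent $1/2$ in Theorem 1 cannot be replaced by any larger number.

With truncation, the bias appears even when every population assumption is correct.

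**Proposition 2 (A normal population).** *Let $g(t)=(1,t)^\top$, $\tau>1$ and $\beta_0\ne0$. There is a population with normal random effects, normal errors, a constant baseline hazard and independent truncation for which (C2)–(C5) hold and $B\beta_0<0$. For any parameter set satisfying (C1) and (C6), and every sufficiently large fixed $m$, $\hat\beta$ is inconsistent as $n\to\infty$.*

The consistency claim of Su and Wang (2012) therefore fails for the normal model that they implement. Their formal conditions bound the relative risk and so exclude that model. The difficulty with their comparison of the two score functions is that deleting the pre-entry survival factor also changes the conditional law of the random effects given the data. Theorem 1 shows in what sense their proposal is nevertheless valid.

## 5. The likelihood that models selection

Proposition 2 might suggest returning to $L^{\rm full}$. But (2.4) makes the shape of the random effects law informative about $\beta$, and frequent measurements do not remove that dependence.

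**Theorem 4 (Loss of robustness).** *Let $g(t)=(1,t)^\top$ and assume (C1). Fix $\bar\Lambda>0$, and let $\hat\beta_{\rm full}$ come from maximizing $L^{\rm full}$ subject to $\Lambda(\tau)\le\bar\Lambda$. Let $\beta_1\neq0$ be any point in the range of $\beta$, and let $\epsilon>0$. There is a population with bounded random effects, normal errors, independent truncation, true coefficient $\beta_0$ and $\Lambda_0(\tau)<\bar\Lambda$, for which (C2)–(C5) hold and*
$$P(|\hat\beta_{\rm full}-\beta_1|<\epsilon)\to1 .$$

In particular, the estimate can have the wrong sign. In the same population, $\hat\beta$ is consistent by Theorem 1. The construction uses a cohort in which failures are rare and most subjects enter late.

## 6. Conclusions and discussion

With frequent measurements, the Gaussian likelihood (2.3) is consistent under nonnormal light-tailed effects and arbitrary selection at entry. For bases satisfying (C5), its leading bias is set by the subjects who fail before their trajectories can be fitted. It is therefore not enough that the typical subject has many measurements. Under truncation, omitting the selection term can cause a bias even under normality, while including it can forfeit robustness altogether.

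The conditional score of Tsiatis and Davidian (2001) requires no law for the random effects when the errors are normal. Our results support using it as a check on the joint likelihood, particularly when slopes depend nonlinearly on levels.

The results have limits. They assume light tails, a correct trajectory basis and one visit in each interval of length $1/m$. For splines we prove only the upper bound of Theorem 1. When $B=0$ we do not identify the next term. We make no claim about accuracy at particular finite values of $n$ and $m$.

## Appendix

### A.1. Notation and preliminary results

We use three standard facts.

- If a density is proportional to a $N(b,V)$ density times a log-concave function, then $\operatorname{var}f\le E(\nabla f^\top V\nabla f)$ for smooth $f$ [Brascamp and Lieb (1976)].
- Marginals of log-concave functions are log-concave [Prékopa (1973)].
- Let a continuous centered process on a bounded subset of $\mathbb R^k$ have sub-Gaussian norm at most $s$, and increments of sub-Gaussian norm at most $s|\theta-\theta'|$. Then the expected supremum of its absolute value is at most $Cs$ [van der Vaart and Wellner (1996), Corollary 2.2.8].

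We allow a delay $\delta\ge0$ with $\delta\to0$ throughout. Put $R(t)=1\{T+\delta<t\le Z\}$ and $U=Z-T$, and let $\Delta$ now stand for $\Delta1\{U>\delta\}$. Write $\mathbb P_n$ for the average over subjects. Let $\mathbb F_n$ put mass $1/n$ at each $Z_i$ with $\Delta_i=1$. Let $\mathcal G$ be generated by all variables except the errors. Constants $c,C>0$ do not depend on $n$, $m$, $\delta$ or the working parameters.

For one subject, define
$$M=\sum_{j\le N}g(s_j)g(s_j)^\top,\quad \eta=\sum_{j\le N}g(s_j)\varepsilon_j,\quad \Omega=\sigma^2\Sigma^{-1},\quad K=(\Omega+M)^{-1},\quad J=(I_q+M)^{-1}.$$
The working law of the random effects given the measurements alone is $\Pi=N(b,\sigma^2K)$, where $b=A+K\Omega(\mu-A)+K\eta$. Hence $X_b-X=D+\nu$, with
$$D(t)=g(t)^\top K\Omega(\mu-A),\qquad \nu(t)=g(t)^\top K\eta .$$
Put
$$v=\sup_{T\le t\le Z}g(t)^\top Jg(t),\qquad d(t)=|Jg(t)|,\qquad\zeta=|J^{1/2}\eta| .$$

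The symbol $\Gamma$ denotes a variable $Ce^{C(|A|+\zeta)}$, whose constant may change between occurrences. Since $J^{1/2}MJ^{1/2}\le I_q$, the variable $\zeta$ is uniformly sub-Gaussian given $\mathcal G$. Thus $E(\Gamma\mid\mathcal G)\le Ce^{C|A|}$.

We have $cJ\le K\le CJ$ and $K=\{I_q+K(I_q-\Omega)\}J$. Consequently, for $T\le t\le Z$,
$$|Kg(t)|\le Cd(t)\le C\sqrt v,\quad |D(t)|\le\Gamma d(t),\quad|\nu(t)|\le\Gamma\sqrt v,\quad |b|\le C(1+|A|+\zeta). \tag{A.1}$$

Given $(T,T^c,A)$ and the schedule, $Y$ has density at most $Ce^{C|A|}$. So for a function $\Phi\ge0$ determined by $T$ and the schedule,
$$E\{\Gamma\Delta\Phi(U)\}\le E\Big\{Ce^{C|A|}\int_\delta^{\tau-T}\Phi(u)\,du\Big\}, \tag{A.2}$$
where the integral is zero if $\tau-T<\delta$. For a subject-level process with $0\le\Phi(t)\le\Gamma$, separating the diagonal terms gives
$$E\int\mathbb P_n\Phi(t)\,d\mathbb F_n(t)\le C\int_0^\tau E\Phi(t)\,dt+C/n. \tag{A.3}$$

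**The Cox likelihood with known trajectories.** Define
$$S_k(\beta,t)=\mathbb P_n\{R(t)X(t)^ke^{\beta X(t)}\},\qquad pl_n(\beta)=\mathbb P_n\Delta\{\beta X(Z)-\log S_0(\beta,Z)\}.$$
With probability tending to one, $S_0\ge c$ and $|S_k|\le C$ for $k\le2$, uniformly in $\beta$ and $t\in(\delta,\tau]$. The function $pl_n-pl_n(\beta_0)$ converges uniformly to a concave function with unique maximum at $\beta_0$. For any consistent $\beta_n$, the Breslow estimator at $\beta_n$ is uniformly consistent, and
$$pl_n'(\beta_n)=-\{\mathcal I+o_P(1)\}(\beta_n-\tilde\beta)+o_P(n^{-1/2}). \tag{A.4}$$

For $\delta=0$ these are the results of Andersen and Gill (1982). They persist when $\delta\to0$. Indeed, $S_k-ES_k\to0$ uniformly in $(\beta,t,\delta)$ by the Glivenko–Cantelli theorem, and $ES_k$ converges boundedly to its value at $\delta=0$. The scores at $\beta_0$ with and without delay then differ by a martingale with predictable variation $o_P(1/n)$.

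In the next lemma, a subscript $u$ means that the quantity is computed with $Z=T+u$.

**Lemma A.1.** *The following bounds hold for large $m$, uniformly in $T$, $u$ and the schedule.*

*(i) Under (C4), $v_u\le C\{(1+mu)^{-1}+m^{-2/3}\}$, and*
$$\int_T^{T+u}d_u(t)^2dt\le C/m,\qquad\int_0^{\tau-T}d_u(T+u)^2du\le C/m .$$

*(ii) Under (C5), $v_u\le C/(1+mu)$ and $\|J_u\|\le C/(1+mu^{2q-1})$. Hence*
$$\sup_{T\le t\le T+u}d_u(t)\le C(1+mu)^{-1/2}(1+mu^{2q-1})^{-1/2}. \tag{A.5}$$
*For a suitable $N_0$ and $mu\ge N_0$, also $g(t)^\top M_u^{-1}g(t)\le C/(mu)$ on $[T,T+u]$.*

*Proof.* (i) The quantity $g(t)^\top J_ug(t)$ is the maximum of $X_a(t)^2$ subject to $|a|^2+\sum_jX_a(s_j)^2\le1$. Such an $X_a$ is bounded by $C$ and is $L$-Lipschitz for a fixed $L>0$. If $|X_a(t)|=h$, then $|X_a|\ge h/2$ on a subinterval of $[T,T+u]$ of length $l=\min\{u,h/(2L)\}$. This subinterval contains at least $ml-3$ visits. Hence $h^2ml\le C$, which together with $h\le C$ bounds $v_u$.

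By comparison with the sum over visits, the first integral is at most $2m^{-1}\operatorname{tr}(J_uM_uJ_u)+C/m\le C/m$.

For the second integral we use a telescoping argument of the kind familiar in recursive least squares [Lai and Wei (1982)]. Let $J^{(j)}$ be computed from the first $j$ visits, and write $g_j=g(s_j)$. Then
$$\operatorname{tr}J^{(j-1)}-\operatorname{tr}J^{(j)}=\frac{|J^{(j-1)}g_j|^2}{1+g_j^\top J^{(j-1)}g_j},$$
so $\sum_j|J^{(j-1)}g_j|^2\le C$. For $s_{j-1}<T+u\le s_j$, with $s_0=T$, we have $d_u(T+u)\le|J^{(j-1)}g_j|+C/m$. Each such interval has length at most $2/m$, as does the final piece before $\tau$. The bound follows.

(ii) Put $G=G(T)$, $O_u=\operatorname{diag}(1,u,\dots,u^{q-1})$ and $p(x)=(1,x,\dots,x^{q-1})^\top$. Let $\mathcal H=\int_0^1pp^\top$ be the Hilbert matrix. Taylor's theorem and a Riemann sum give, for $0\le x\le1$ and $mu\ge1$,
$$(GO_u)^{-1}g(T+ux)=p(x)+O(u),\qquad\frac{(GO_u)^{-1}M_u(GO_u)^{-\top}}{mu}=\mathcal H+O\Big(u+\frac1{mu}\Big). \tag{A.6}$$
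Hence $M_u\ge c\,mu\,GO_u^2G^\top$ when $u\le u_0$ and $mu\ge N_0$, for suitable $u_0$ and $N_0$. Since $M_u$ increases with $u$, this extends to $u>u_0$ with a smaller $c$.

It follows that $g^\top M_u^{-1}g\le C/(mu)$ and $\|M_u^{-1}\|\le C/(mu^{2q-1})$. For $mu<N_0$, use $J_u\le I_q$. Finally, $d_u(t)^2\le\|J_u\|v_u$. ∎

Since $U>0$, dominated convergence gives
$$E(\Gamma\sqrt v)\to0,\qquad\text{and under (C5),}\quad E(\Gamma\|J\|^{1/2})\to0. \tag{A.7}$$

Now define
$$H(a)=\int Re^{\beta X_a}d\Lambda,\qquad\ell(a)=\Delta\beta X_a(Z)-H(a),\qquad\Lambda_R=\int R\,d\Lambda,$$
and, for a bounded function $h$,
$$f_h(a)=\Delta X_a(Z)-\int R\,(X_a-h)e^{\beta X_a}d\Lambda .$$
The working law of the random effects given all the data is $Q\propto e^\ell\,\Pi$. Let $\ell^W(\alpha)$ be the normal log-likelihood of the measurements alone, set to zero for a discarded subject. Then
$$n^{-1}\log L^{\rm mod}=\mathbb P_n\ell^W(\alpha)+\mathbb P_n\big[\Delta\log\Lambda\{Z\}+\log E_\Pi e^{\ell}\big]. \tag{A.8}$$

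**Lemma A.2.** *Fix $C_0$. Simultaneously for all $(\beta,\alpha)$, all $\Lambda$ with $\Lambda(\tau)\le C_0$ and all $h$ with $|h|\le C_0$,*
$$|\log E_\Pi e^\ell-\ell(A)|\le\Gamma\sqrt v, \tag{A.9}$$
$$|E_Qf_h-f_h(A)-\nabla f_h(A)^\top(b-A)|\le\Gamma v(\Delta+\Lambda_R). \tag{A.10}$$

*Proof.* For $0\le s\le1$, let $Q_s\propto e^{s\ell}\Pi$. Then $Q_s\propto e^{-sH}\Pi_s$, where $\Pi_s=N\{b+s\Delta\beta\sigma^2Kg(Z),\sigma^2K\}$. By (A.1), every fixed exponential moment of $|a|$ under $\Pi_s$ is at most $\Gamma$.

The variables $H^4$ and $e^{-sH}$ are oppositely monotone in $H$. Therefore
$$E_{Q_s}H^4\le E_{\Pi_s}H^4\le\Gamma\Lambda_R^4 .$$
Jensen's inequality gives $dQ_s/d\Pi_s\le\exp(E_{\Pi_s}H)\le e^\Gamma$, so $E_{Q_s}e^{|a|}\le\Gamma e^\Gamma$. Since $x\mapsto\log^4(e^3+x)$ is concave, it follows that $E_{Q_s}|a|^4\le\Gamma$.

Let $f$ be either $f_h$ or $\ell$. Then $|K^{1/2}\nabla f|\le C\sqrt v\{\Delta+(1+|a|)H\}$. Because $\ell$ is concave, the Brascamp–Lieb inequality and the moment bounds above yield
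$$\operatorname{var}_{Q_s}f\le\Gamma v(\Delta+\Lambda_R)^2 .$$
Now $\partial_sE_{Q_s}f=\operatorname{cov}_{Q_s}(f,\ell)$, so $|E_{Q_s}f-E_\Pi f|\le\Gamma v(\Delta+\Lambda_R)$.

By (A.1), $E_\Pi\{X_a(t)-X(t)\}^4\le\Gamma v^2$ on $[T,Z]$. A second-order Taylor expansion inside the integral defining $f$ gives
$$|E_\Pi f-f(A)-\nabla f(A)^\top(b-A)|\le\Gamma v\Lambda_R. \tag{A.11}$$
This proves (A.10). The linear term is at most $\Gamma\sqrt v$ in absolute value, and $\log E_\Pi e^\ell=\int_0^1E_{Q_s}\ell\,ds$. This proves (A.9). ∎

### A.2. Proof of Theorem 1

*Step 1. Existence and a bound on $\hat\Lambda$.* Almost surely there are no tied failures. The survival factor of a subject who fails is at most $E_\Pi(xe^{-x})$, where $x=\Lambda\{Z\}e^{\beta X_a(Z)}$. This tends to zero as $\Lambda\{Z\}$ tends to $0$ or $\infty$, uniformly in $(\beta,\alpha)$. All survival factors are at most one. So a maximizer exists, and its jumps satisfy
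$$d\mathbb F_n(t)=\mathbb P_n\{R(t)E_Qe^{\hat\beta X_a(t)}\}\,d\hat\Lambda(t). \tag{A.12}$$
In particular, $\mathbb P_nE_QH\le1$.

Call a subject *good* if $T=0$, $Z=\tau$, $\Delta=0$ and $|A|+\zeta\le C_1$. For suitable $C_1$ and $p_0>0$, good subjects form a fraction at least $p_0$ of the sample with probability tending to one.

A good subject has $v\le Cm^{-2/3}$. Hence $\Pi(\sup_t|X_a(t)|>C_2)\to0$ uniformly, for a constant $C_2$. For any fixed $C_0$, the same is true under $Q$, uniformly over $\Lambda(\tau)\le C_0$. Thus there is $c_0>0$, not depending on $C_0$, such that for large $m$,
$$E_Qe^{\beta X_a(t)}\ge c_0\quad\text{for all }t,\ \text{whenever }\Lambda(\tau)\le C_0 .$$

Take $C_0=2/(p_0c_0)$. The function $e^\kappa H(a)$ is jointly convex in $(\kappa,a)$. By Prékopa's theorem, $-\log E_\Pi\exp(-e^\kappa H)$ is convex in $\kappa$. Its derivative is the value of $E_QH$ when $\Lambda$ is multiplied by $e^\kappa$, so for a good subject $E_QH$ increases under such scaling.

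If $\hat\Lambda(\tau)>C_0$, each good subject would therefore have $E_QH\ge c_0C_0$. This would give $\mathbb P_nE_QH\ge2$, a contradiction. By (A.12), with probability tending to one,
$$\hat\Lambda(\tau)\le C_0,\qquad d\hat\Lambda\le C\,d\mathbb F_n. \tag{A.13}$$

*Step 2. Consistency.* By (A.7) and (A.9), we may replace $\log E_\Pi e^\ell$ by $\ell(A)$ in (A.8), with an error that is $o_P(1)$ uniformly over bounded $\Lambda$. The maximum over $\Lambda$ of $\mathbb P_n[\Delta\log\Lambda\{Z\}+\ell(A)]$ is $pl_n(\beta)$ plus a term free of $\beta$.

Compare the maximizer with the point formed by $\beta_0$, $\hat\alpha$ and the Breslow estimator. This gives $pl_n(\hat\beta)\ge pl_n(\beta_0)-o_P(1)$, so $\hat\beta\to\beta_0$.

Next integrate $h=1_{(\delta,t]}/S_0(\hat\beta,\cdot)$ against (A.12). The left side is the Breslow estimator at $\hat\beta$. The right side is $\mathbb P_nE_Q(f_h-f_0)$, which by (A.10) equals $\hat\Lambda(t)+O(\mathbb P_n\Gamma\sqrt v)$ uniformly in $t$. So $\hat\Lambda$ is uniformly consistent.

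*Step 3. The basic expansion.* The score equation for $\beta$ is $\mathbb P_nE_Qf_0=0$. Together with (A.12), it gives $\mathbb P_nE_Qf_h=\mathbb P_n\Delta h(Z)$ for every $h$.

Choose $h=S_1(\hat\beta,\cdot)/S_0(\hat\beta,\cdot)$. Then $\mathbb P_n\{R(X-h)e^{\hat\beta X}\}=0$ at every $t$. So, whatever $\hat\Lambda$ is,
$$\mathbb P_nf_h(A)-\mathbb P_n\Delta h(Z)=pl_n'(\hat\beta).$$
By (A.10),
$$0=pl_n'(\hat\beta)+\mathbb P_n\Delta(D+\nu)(Z)-\int\mathbb P_n\big[R\{1+\hat\beta(X-h)\}e^{\hat\beta X}(D+\nu)\big]d\hat\Lambda+O\{\mathbb P_n\Gamma v(\Delta+\hat\Lambda_R)\}.$$

We first remove the terms containing $\nu$. Given $\mathcal G$, the variables $\nu_i(t)$ are independent and centered, with sub-Gaussian norm at most $C\sqrt{v_i}$ on $[T_i,Z_i]$. The identity $K-K'=K(\Omega'-\Omega)K'$ shows that their increments in $\alpha$ have norm at most $C\sqrt{v_i}\,|\alpha-\alpha'|$. The maximal inequality therefore gives, for $k=0,1$ and every $t$,
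$$E\Big[\sup_{\beta,\alpha}\big|\mathbb P_n\{RX^ke^{\beta X}\nu\}(t)\big|\;\Big|\;\mathcal G\Big]\le Cn^{-1/2}\{\mathbb P_n(e^{C|A|}v)\}^{1/2}=o_P(n^{-1/2}).$$
The same bound holds for $\mathbb P_n\Delta\nu(Z)$. The measure $\mathbb F_n$ is $\mathcal G$-measurable, $h$ is bounded, and (A.13) holds. So all terms containing $\nu$ are $o_P(n^{-1/2})$.

Applying (A.1), (A.3) and (A.13) to the remaining terms gives
$$pl_n'(\hat\beta)+\mathbb P_n\Delta D(Z;\hat\alpha)=O_P(r_1+r_2)+o_P(n^{-1/2}), \tag{A.14}$$
where
$$r_1=E\Big\{\Gamma\int R(t)d(t)\,dt\Big\},\qquad r_2=E\{\Gamma v(\Delta+U)\}.$$
Also $\mathbb P_n\Delta D(Z;\hat\alpha)=O_P(r_0)$, where $r_0=E\{\Gamma\Delta d(Z)\}$.

*Step 4. The rate.* Lemma A.1(i), (A.2) and the Cauchy–Schwarz inequality give $r_0+r_1\le Cm^{-1/2}$ and $r_2\le Cm^{-2/3}$. The theorem follows from (A.4) and (A.14). ∎

### A.3. Proof of Theorem 2

Here $\delta=0$.

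*Step 1. The limit of $\hat\alpha$.* Put $y=\eta-\Omega(A-\mu)$. Gaussian integration gives
$$\ell^W(\alpha)=-\frac{N-q}2\log(2\pi\sigma^2)-\frac{\sum_j\varepsilon_j^2-y^\top Ky}{2\sigma^2}+\frac12\log\det K+\log\phi(A;\mu,\Sigma).$$
From $K=\{I_q+K(I_q-\Omega)\}J$ and $cJ\le K\le CJ$, we obtain
$$|\log\det K-\log\det J|\le C\|J\|,\qquad|y^\top Ky-\eta^\top J\eta|\le\Gamma\|J\|^{1/2}.$$
By (A.7), uniformly in $\alpha$ and up to a term free of $\alpha$,
$$\mathbb P_n\ell^W(\alpha)=\kappa_n(\sigma^2)+\mathbb P_n\log\phi(A;\mu,\Sigma)+o_P(1), \tag{A.15}$$
where
$$\kappa_n(\sigma^2)=-\tfrac12\mathbb P_n\Big\{(N-q)\log\sigma^2+\sigma^{-2}\Big(\sum_j\varepsilon_j^2-\eta^\top J\eta\Big)\Big\}.$$

By (A.8) and (A.9), $\hat\alpha$ maximizes $\mathbb P_n\ell^W$ to within $o_P(1)$. By (C1), it therefore maximizes each of the two main terms of (A.15) to within $o_P(1)$. Now $\kappa_n/m$ converges uniformly to $-\frac12E(U)(\log\sigma^2+\sigma_0^2/\sigma^2)$, and the second term converges uniformly to $E\log\phi(A;\mu,\Sigma)$. The unique maximizers of these limits form $\alpha^*$, so $\hat\alpha\to\alpha^*$.

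*Step 2. Reduction to an expectation.* Let $u_m=m^{-1/(2q-1)}$, so that $u_m^q=m^{-\gamma}$. With $u=u_mx$, (A.5) gives
$$\sup_td_u(t)\le Cu_m^{q-1}w(x),\qquad w(x)=x^{-1/2}(1+x^{2q-1})^{-1/2}. \tag{A.16}$$
Since $q\ge2$, the function $w$ is integrable, while $xw(x)$ is bounded and tends to zero at infinity. Hence (A.2) gives $r_0=O(m^{-\gamma})$, and dominated convergence gives
$$r_1\le m^{-\gamma}E\{\Gamma\,(U/u_m)\,w(U/u_m)\}=o(m^{-\gamma}).$$
Also $r_2=O(m^{-1}\log m)=o(m^{-\gamma})$, by Lemma A.1(ii).

The identity for $K-K'$ gives $|D(Z;\hat\alpha)-D(Z;\alpha^*)|\le\Gamma d(Z)|\hat\alpha-\alpha^*|$. Replacing $\hat\alpha$ by $\alpha^*$ in (A.14) thus costs $o_P(m^{-\gamma})$. The variance of $\Delta D(Z;\alpha^*)$ is at most $E(\Gamma v)\to0$. Consequently,
$$pl_n'(\hat\beta)+E\{\Delta D(Z;\alpha^*)\}=o_P(m^{-\gamma}+n^{-1/2}). \tag{A.17}$$

*Step 3. The constant.* Take $\alpha=\alpha^*$. Fix $T$, $A$ and $x>0$, and put $u=u_mx$. Then $u\to0$, $mu\to\infty$ and $mu^{2q-1}=x^{2q-1}$.

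Let $\Omega_G=G^{-1}\Omega G^{-\top}=\sigma_0^2(G^\top\Sigma G)^{-1}$. The last row of an inverse covariance matrix gives the regression residual of the last variable, divided by the residual variance. So with $\theta=\sigma_0^2/\omega^2(T)$,
$$(\Omega_G)_{qq}=\theta,\qquad\{\Omega_GG^\top(\mu-A)\}_q=-\theta\,\xi(T).$$
Let $e_q$ be the last unit vector. Since $u^{q-1}O_u^{-1}\to e_qe_q^\top$,
$$\frac{O_u^{-1}\Omega_GO_u^{-1}}{mu}\to\theta x^{1-2q}e_qe_q^\top,\qquad u^{q-1}O_u^{-1}\Omega_GG^\top(\mu-A)\to-\theta\,\xi(T)e_q .$$
Combining these limits with (A.6) gives, uniformly over schedules,
$$mu^qD_u(T+u)\to-\theta\,\xi(T)\,p(1)^\top\big(\mathcal H+\theta x^{1-2q}e_qe_q^\top\big)^{-1}e_q .$$

The orthonormal Legendre polynomial of degree $q-1$ on $[0,1]$ has leading coefficient $k_q\sqrt{2q-1}$ and takes the value $\sqrt{2q-1}$ at $1$. Hence
$$e_q^\top\mathcal H^{-1}e_q=(2q-1)k_q^2,\qquad p(1)^\top\mathcal H^{-1}e_q=(2q-1)k_q .$$
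Put $\rho=(2q-1)k_q^2\theta$. The Sherman–Morrison formula and the identity $(mu^q)^{-1}=u_m^{q-1}x^{-q}$ give
$$u_m^{1-q}D_u(T+u)\to-\frac{\xi(T)}{k_q}\cdot\frac{x^{q-1}}{1+x^{2q-1}/\rho}.$$

Finally,
$$E\{\Delta D(Z)\}=E\int_0^{T^c-T}D_u(T+u)\,\lambda_0(T+u)e^{\beta_0X(T+u)}\exp\Big\{-\int_T^{T+u}e^{\beta_0X}d\Lambda_0\Big\}du .$$
Substitute $u=u_mx$. By (A.16), dominated convergence applies. Since
$$\int_0^\infty\frac{x^{q-1}\,dx}{1+x^{2q-1}/\rho}=\frac{\pi\rho^\gamma}{(2q-1)\sin(\pi\gamma)},$$
we obtain $m^\gamma E\{\Delta D(Z)\}\to\mathcal IB$. The theorem follows from (A.4) and (A.17). ∎

### A.4. Proof of Theorem 3

(i) By (A.5), $\sup_td_u(t)\le C/(mu^q)$. Only subjects with $U>\delta$ contribute to $r_0$ and $r_1$. So (A.2) gives $r_0\le C/(m\delta^{q-1})$, and the same bound for $r_1$ is immediate. Also $r_2\le C\{1+\log(1/\delta)\}/m$. Now apply (A.4) and (A.14).

(ii) The estimator maximizes the second term of (A.8), with $\Pi$ and $Q$ both replaced by the point mass at $b=A+M^{-1}\eta$. For retained subjects, define $v$, $\zeta$ and $\nu$ with $M^{-1}$ in place of $J$ and $K$. For the other subjects set them to zero. By Lemma A.1(ii), $v\le C/(1+mU)$. On $[T,Z]$, a retained subject has $X_b-X=\nu$ and $|\nu|\le\zeta\sqrt v$, so $D=0$.

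Taylor's theorem now gives (A.9) and (A.11) directly. The good subjects give (A.13), since their fitted trajectories are bounded. Steps 2 and 3 of Section A.2 therefore apply, with (A.11) in place of (A.10). They yield
$$pl_n'(\hat\beta_{\rm LS})=O_P\{E(\Gamma vU)\}+o_P(n^{-1/2}).$$
Since $E(\Gamma vU)\le C/m$, the result follows from (A.4). ∎

### A.5. Proofs of Propositions 1 and 2

For Proposition 1, $B$ is a nonzero multiple of $\lambda_0(0)E\{\xi(0)e^{\beta_0X(0)}\}$. This expectation is an entire function of $\beta_0$. By uniqueness of Laplace transforms, it vanishes identically if and only if $E\{\xi(0)\mid X(0)\}=0$. Otherwise its zeros are isolated. It is $O(\beta_0^2)$ near zero because $\xi(0)$ is orthogonal to $1$ and $X(0)$.

For Proposition 2, write $X(t)=V_0+V_1(t-1)$, where $V_0$ and $V_1$ are independent standard normal variables in the population. Let $\lambda_0\equiv\lambda$ and $T^c=\tau$. Let $E_\lambda$ denote expectation among survivors to time $1$. Their law is the normal law tilted by $e^{-\lambda h}$, where $h=\int_0^1e^{\beta_0(V_0-uV_1)}du$.

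Let $\xi_\lambda$ be the residual of $V_1$ on $(1,V_0)$ under $E_\lambda$. Let $r$ be the residual of $e^{\beta_0V_0}$ on $(1,V_0)$ under $E_0$. By orthogonality, $E_\lambda(e^{\beta_0V_0}\xi_\lambda)=E_\lambda(r\xi_\lambda)$. The regression coefficients in $\xi_\lambda$ are $O(\lambda)$, and so are $E_\lambda r$ and $E_\lambda(rV_0)$. Therefore
$$E_\lambda(e^{\beta_0V_0}\xi_\lambda)=-\lambda E_0(rV_1h)+O(\lambda^2)=\lambda\,E_0(r^2)\,\frac{e^{\beta_0^2/2}-1}{\beta_0}+O(\lambda^2).$$
Fix $\lambda>0$ so small that this has the sign of $\beta_0$.

Let the truncation time be independent of everything else, equal to $0$ with probability $p>0$ and to $1$ otherwise. Then (C2)–(C5) hold. As $p\to0$, the expectation in (3.1) tends to a positive multiple of $E_\lambda(e^{\beta_0V_0}\xi_\lambda)$. So $B\beta_0<0$ for small $p$.

Suppose $\hat\beta$ were consistent for each $m$ in an unbounded set. Along that set we could choose $n\ge m^2$ so large that $m^\gamma(\hat\beta-\beta_0)\to0$ in probability. Theorem 2 gives the limit $B\ne0$, a contradiction. ∎

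### A.6. Proof of Theorem 4

*Step 1. The population.* Fix $t_0\in(0,\tau)$. Let $\vartheta=(\beta,\mu,\Sigma,\Lambda)$, where $\Lambda$ now ranges over measures on $[0,t_0]$ of mass at most $\bar\Lambda$, with the weak topology. This parameter set is compact. Let $\pi_\vartheta$ be the corresponding density (2.4) for entry at $t_0$, with the integral taken over $[0,t_0]$. Then $\log\pi_\vartheta(a)$ is continuous in $\vartheta$ and bounded in absolute value by $Ce^{C|a|}$.

Choose $\vartheta_1$ with coefficient $\beta_1$ and with $\Lambda$ uniform of mass $\bar\Lambda/2$. At slope zero, $\log\pi_\vartheta$ is a quadratic in the intercept $a_1$ minus $\Lambda[0,t_0]e^{\beta a_1}$. Since $\beta_1\neq0$, the equality $\pi_\vartheta=\pi_{\vartheta_1}$ forces $\beta=\beta_1$.

By compactness, the Kullback–Leibler divergence from $\pi_{\vartheta_1}$ is bounded away from zero on $\{|\beta-\beta_1|\ge\epsilon\}$. Let $f$ be $\pi_{\vartheta_1}$ conditioned on a sufficiently large ball. Then, for some $\kappa>0$,
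$$E_f\log\pi_{\vartheta}\le E_f\log\pi_{\vartheta_1}-\kappa\qquad\text{whenever }|\beta-\beta_1|\ge\epsilon. \tag{A.18}$$

Take $\lambda_0\equiv\lambda$ small and $T^c=\tau$. Give the population the density proportional to $f(a)\exp\{\lambda\int_0^{t_0}e^{\beta_0X_a}dt\}$, so that survivors to $t_0$ have density $f$. Let the independent truncation time take the values $0$ and $t_0$, with a fraction $\lambda$ of enrolled subjects entering at $0$. Conditions (C2)–(C5) hold. The trajectories are bounded, and the constants below do not depend on $\lambda$.

*Step 2. The limiting criterion.* The proof of (A.9) also applies with $R(t)=1\{0<t\le Z\}$ and with $C\|J\|$ in place of $v$. Combining it with (A.7) and (A.15) gives, uniformly and up to a term free of the parameters,
$$n^{-1}\log L^{\rm full}=\kappa_n(\sigma^2)+\mathbb P_n\log\pi_T(A)+\mathcal C_n(\beta,\Lambda)+o_P(1).$$
Here
$$\mathcal C_n=\mathbb P_n\Big[\Delta\log(n\Lambda\{Z\})+\Delta\beta X(Z)-\int_{(T,Z]}e^{\beta X}d\Lambda\Big].$$
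By the uniform law of large numbers, $\mathbb P_n\log\pi_T(A)=E_f\log\pi_\vartheta+O(\lambda)+o_P(1)$, uniformly in $\vartheta$.

The failure fraction $p_n=\mathbb P_n\Delta$ is at most $C\lambda+o_P(1)$. By Jensen's inequality, for every admissible $(\beta,\Lambda)$,
$$\mathcal C_n\le p_n\log(\bar\Lambda/p_n)+Cp_n\le C\lambda\log(1/\lambda)+o_P(1).$$

*Step 3. A competitor at $\beta_1$.* Observed failures in $(0,t_0]$ have a continuous subdensity $\varphi$ lying between $c\lambda^2$ and $C\lambda^2$. Put the jump $\bar\Lambda/\{2t_0n\varphi(Z_i)\}$ at each such failure, and the jump $1/n$ at each later failure.

For small $\lambda$, this step function is admissible with probability tending to one, and all its jumps are at least $1/n$. Its restriction to $[0,t_0]$ converges weakly, in probability, to the measure in $\vartheta_1$. At this step function, $\mathcal C_n\ge-C\lambda-o_P(1)$.

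Combine it with the values of $(\beta,\mu,\Sigma)$ in $\vartheta_1$. By (A.18), the criterion at this point exceeds its value at any point with the same $\sigma^2$ and with $|\beta-\beta_1|\ge\epsilon$ by at least
$$\kappa-C\lambda\log(1/\lambda)-o_P(1).$$
Choosing $\lambda$ small completes the proof. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. *Econometrica* **77** 489–536.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

Crowther, M. J., Andersson, T. M.-L., Lambert, P. C., Abrams, K. R. and Humphreys, K. (2016). Joint modelling of longitudinal and survival data: Incorporating delayed entry and an assessment of model misspecification. *Stat. Med.* **35** 1193–1209.

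Hsieh, F., Tseng, Y.-K. and Wang, J.-L. (2006). Joint modeling of survival and longitudinal data: Likelihood approach revisited. *Biometrics* **62** 1037–1043.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Rizopoulos, D., Verbeke, G. and Molenberghs, G. (2008). Shared parameter models under random effects misspecification. *Biometrika* **95** 63–74.

Song, X., Davidian, M. and Tsiatis, A. A. (2002). A semiparametric likelihood approach to joint modeling of longitudinal and time-to-event data. *Biometrics* **58** 742–753.

Su, Y.-R. and Wang, J.-L. (2012). Modeling left-truncated and right-censored survival data with longitudinal covariates. *Ann. Statist.* **40** 1465–1488.

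Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. *Biometrika* **88** 447–458.

Tsiatis, A. A. and Davidian, M. (2004). Joint modeling of longitudinal and time-to-event data: An overview. *Statist. Sinica* **14** 809–834.

van den Berg, G. J. and Drepper, B. (2016). Inference for shared-frailty survival models with left-truncated data. *Econometric Rev.* **35** 1075–1098.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. *Biometrics* **53** 330–339.

Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. *Ann. Statist.* **33** 2132–2163.
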